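\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=27mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\DNN}{\mathbb{DNN}}
\newcommand{\CPP}{\mathbb{CPP}}
\newcommand{\Gam}{\mathbf{\Gamma}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{\Large The exact limit of doubly nonnegative reformulations for block-clique quadratic optimization problems with nonpositivity and complementarity patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Kim, Kojima and Toh proved that the doubly nonnegative (DNN) and completely positive (CPP) relaxations of a quadratic optimization problem (QOP) have the same value if its aggregated sparsity is a block-clique graph with cliques of at most four nodes. We find the exact replacement for the bound four when every edge of the block-clique graph is declared to be a complementarity edge, a nonpositive edge or a free edge. Let $H$ be the graph of nonpositive and free edges. The two relaxations agree for all data with the given pattern if and only if (1) every odd cycle of $H$ of length at least five has two noncrossing nonpositive chords, and (2) every octahedron in $H$ has two opposite nodes joined by a nonpositive edge. Under the usual hypotheses for CPP reformulation, the same condition characterizes equivalence with the QOP. It allows cliques of any size and can be tested in polynomial time. The Kogan--Berman theorem on completely positive graphs is a special case. We also measure the failure beyond this limit. For maximizing a quadratic form with nonnegative coefficients over nonnegative unit vectors, with the variables partitioned into $r\ge2$ groups and at most one positive variable in each group, the worst-case ratio of the DNN bound to the optimum is exactly $\sqrt{r-1}$.
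\end{abstract}

\section{Introduction}

Many nonconvex quadratic optimization problems (QOPs) in nonnegative variables have exact completely positive programming (CPP) reformulations \cite{Burer}. In computation, the CPP cone is usually replaced by the larger doubly nonnegative (DNN) cone. Kim, Kojima and Toh \cite[Theorem 3.1]{KKT} showed that this loses nothing if the aggregated sparsity of the data is a block-clique graph whose cliques have at most four nodes. Such cliques may carry complementarity constraints and coefficients of either sign. They also observed \cite[Section 6]{KKT} that subproblems of any size can be used if these have only inequality constraints and all their off-diagonal data are nonpositive, by a result of Kim and Kojima \cite{KK}. This paper determines which mixtures of these two situations keep the DNN relaxation exact.

We first describe the conic optimization problem (COP) to be studied. Let $N=\{1,\ldots,n\}$, and let $G(N,E)$ be a block-clique graph, that is, a graph whose blocks are complete. A \emph{pattern} is a partition
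\[
E=E_-\cup E_*\cup E_c
\]
into \emph{nonpositive}, \emph{free} and \emph{complementarity} edges. A symmetric matrix $Q$ \emph{conforms} to the pattern if its off-diagonal entries are zero outside $E$ and nonpositive on $E_-$. Its other entries are unrestricted. Given finitely many conforming matrices $Q^p$ $(p\in\{0\}\cup I)$ and a cone $\KK$, consider
\[
\mbox{COP$(\KK)$:}\qquad
\zeta(\KK)=\inf\left\{\ip{Q^0}{X}:
\begin{array}{l}
X\in\KK,\ X_{11}=1,\ X_{ij}=0\ (ij\in E_c),\\
\ip{Q^p}{X}\le0\ (p\in I)
\end{array}\right\}.
\]
The choice $\KK=\Gam^n=\{xx^T:x\in\R^n_+\}$ gives a QOP with the complementarity constraints $x_ix_j=0$ $(ij\in E_c)$. The choices $\CPP^n$ and $\DNN^n$ give its relaxations, and $\zeta(\DNN^n)\le\zeta(\CPP^n)\le\zeta(\Gam^n)$. An equality $\ip{Q}{X}=0$ is covered whenever both $Q$ and $-Q$ conform. Hence the pattern $E_*=E$ gives the model of \cite[Section 3]{KKT}.

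The \emph{compatibility graph} $H$ has node set $N$ and edge set $E_-\cup E_*$. An \emph{octahedron} in $H$ consists of three disjoint pairs of nodes, its \emph{axes}, such that any two nodes from different axes are adjacent. We call the pattern \emph{admissible} if the following conditions hold.
\begin{description}
\item[(A1)] Every odd cycle of $H$ of length at least five has two noncrossing chords in $E_-$.
\item[(A2)] Every octahedron in $H$ has an axis in $E_-$.
\end{description}

Our main result, Theorem~\ref{thm:main}, is that $\zeta(\DNN^n)=\zeta(\CPP^n)$ holds for all conforming data if and only if the pattern is admissible. For data that satisfy the usual hypotheses for CPP reformulation (Section 2.5), the common value is $\zeta(\Gam^n)$. For every inadmissible pattern, we construct a QOP that satisfies those hypotheses and has a gap. Theorem~\ref{thm:gap} then shows that the gap can be an arbitrarily large factor on a natural class of problems, even if $E_*=\emptyset$ and $H$ is perfect.

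The closest earlier results treat extreme patterns. If $E_*=E$, admissibility is the four-node condition of \cite{KKT}. If $E_-=E$, the relaxation is exact, even for the QOP with arbitrary conforming constraints \cite{KK}. If $E_-=\emptyset$ and $G$ is complete, our theorem becomes the theorem of Kogan and Berman \cite{KB}: all DNN matrices with a given graph are completely positive if and only if the graph has no odd cycle of length at least five. The graphs in which every such cycle has two noncrossing chords were studied by Gallai \cite{Gallai}. To our knowledge, their role in DNN exactness is new, already for $E_*=\emptyset$.

Related work asks when a copositive matrix is SPN, that is, the sum of a positive semidefinite matrix and a nonnegative matrix. Graph and signed graph conditions are given in \cite{SM,HSM}, the completion problem without sign restrictions is solved in \cite{SBDK}, and ordered off-diagonal entries are treated in \cite{BDDK}. Exactness for individual standard quadratic programs is studied in \cite{GY}. Kojima, Kim and Arima \cite{KKA} combine convex, sign-structured and separable subproblems along block-clique graphs, and obtain sufficient conditions for exact semidefinite relaxations.

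Our proofs use the following known ingredients.
\begin{description}
\item[(a)] Positive semidefinite and CPP matrix completion \cite{GJSW,DJ}.
\item[(b)] Diananda's theorem on copositive matrices of order at most four \cite{Diananda}.
\item[(c)] A reduction of supports due to Hoffman and Pereira \cite{HP}.
\item[(d)] Bordering and Schur complement arguments from \cite[Lemmas 3.1 and 3.4]{SM}.
\item[(e)] The idea of Gallai's decomposition \cite{Gallai}, which cuts his graphs along cliques into complete multipartite graphs and joins of a clique with a bipartite graph.
\end{description}
The main difficulty is that $H$ splits into pieces with large overlaps, and dual certificates on different pieces need not agree there. We prove a decomposition for graphs with two kinds of edges, and identify the edges on which a certificate can be made equal to the data. All overlaps turn out to consist of such edges.

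Section 2 collects the preliminary facts. Section 3 constructs the gaps, and Section 4 proves that there are no other obstructions. Section 5 gives examples on both sides of the limit, and Section 6 concludes.

\section{Preliminaries}

\subsection{Notation and symbols}

For a finite set $V$, let $\Sym^V$ be the space of symmetric matrices indexed by $V$, with the trace inner product. Its cones of positive semidefinite and entrywise nonnegative matrices are $\Sym^V_+$ and $\NN^V$. We put $\DNN^V=\Sym_+^V\cap\NN^V$ and $\Gam^V=\{xx^T:x\in\R^V_+\}$, and $\CPP^V$ is the convex hull of $\Gam^V$. The superscript $n$ stands for $N$. We write $A_D$ for the principal submatrix of $A$ on $D$, and $e_i$ for a unit coordinate vector. The relation $\le$ is entrywise. A matrix $A$ is \emph{copositive} if $x^TAx\ge0$ for all $x\ge0$, and \emph{strictly copositive} if equality holds only for $x=0$.

\subsection{Cycles and blocks}

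Cycles need not be induced. A \emph{chord} is an edge between nonconsecutive nodes of a cycle. Two chords \emph{cross} if their four ends are distinct and alternate along the cycle. Triangles count as induced cycles. We write $H[U]$ for the subgraph induced by $U$, and identify a block with its node set. A \emph{book} consists of an edge $uv$ and a stable set of nodes, each adjacent to both $u$ and $v$.

\begin{lemma}\label{lem:closure}
Let $S$ be a nonempty set of edges of a $2$-connected graph. Suppose that every induced cycle with an edge in $S$ has all its edges in $S$. Then $S$ contains every edge.
\end{lemma}
\begin{proof}
The hypothesis extends to all cycles by induction on the length. Indeed, a chord splits a cycle into two shorter cycles. The one containing an edge of $S$ has all its edges in $S$, including the chord, and hence so does the other. Finally, any two edges of a $2$-connected graph lie on a common cycle.
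\end{proof}

\subsection{Matrix completion}

\begin{lemma}\label{lem:completion}
\mbox{}
\begin{description}
\item[(i)] {\rm\cite{GJSW}} Matrices in $\Sym^{V_1}_+$ and $\Sym^{V_2}_+$ that agree on $V_1\cap V_2$ are principal submatrices of a common matrix in $\Sym_+^{V_1\cup V_2}$.
\item[(ii)] {\rm\cite{DJ}} Let a matrix be specified on the diagonal and the edges of a block-clique graph. If it is completely positive on every maximal clique, then it has a completely positive completion.
\end{description}
\end{lemma}

We refer to an application of (i) as \emph{gluing}.

\subsection{Copositive matrices}

All parts of the next lemma are known. Part (i) is due to Diananda \cite{Diananda}. Parts (iii) and (iv) are forms of \cite[Lemma 3.1]{HP} and \cite[Lemma 3.1]{SM}.

\begin{lemma}\label{lem:cop}
\mbox{}
\begin{description}
\item[(i)] If $|V|\le4$, every copositive $A\in\Sym^V$ lies in $\Sym^V_++\NN^V$.
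\item[(ii)] A strictly copositive matrix with nonpositive off-diagonal entries is positive definite and has a nonnegative inverse.
\item[(iii)] Let $A$ be symmetric with a positive diagonal. For every nonzero $x\ge0$, there is a nonzero $y\ge0$ with $y^TAy\le x^TAx$ whose support contains no pair $i\ne j$ with $A_{ij}=\sqrt{A_{ii}A_{jj}}$.
\item[(iv)] Let $\begin{pmatrix}A_L&a\\a^T&\alpha\end{pmatrix}$ be strictly copositive, with $A_L$ positive semidefinite and $\alpha\in\R$. Then it becomes positive semidefinite when $a$ is replaced by a suitable $p\le a$.
\end{description}
\end{lemma}
\begin{proof}
(ii) We have $x^TAx\ge|x|^TA|x|>0$ for $x\ne0$. Thus $A$ is a nonsingular M-matrix, and its inverse is nonnegative.

(iii) If the support contains such a pair, the quadratic form is affine in the direction $e_i/\sqrt{A_{ii}}-e_j/\sqrt{A_{jj}}$. Move along this line, without increasing the form, until one of the two coordinates vanishes. The other remains positive. Repeat as needed.

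(iv) By strict copositivity, $y^TA_Ly+2a^Ty$ attains its minimum over $y\ge0$. A minimizer satisfies $A_Ly+a\ge0$ and $y^T(A_Ly+a)=0$. Copositivity at $(y,1)$ then gives $\alpha\ge y^TA_Ly$. Put $p=-A_Ly\le a$. The new form takes the value $(z-ty)^TA_L(z-ty)+(\alpha-y^TA_Ly)t^2\ge0$ at $(z,t)$.
\end{proof}

\subsection{QOPs with exact CPP reformulations}

We call conforming data \emph{regular} if COP$(\Gam^n)$ is feasible, $Q^p\in\Sym^n_++\NN^n$ for all $p\in I$, and $\ip{Q^0}{X}\ge0$ for every $X\in\Gam^n$ with $X_{11}=0$ that satisfies the homogeneous constraints. These are the hypotheses used in \cite[Lemma 2.3]{KKT}. They allow a linear equation $a^Tx=0$, written as $\ip{aa^T}{X}\le0$, whenever $aa^T$ conforms.

\begin{lemma}[see {\cite[Lemma 2.3]{KKT}}]\label{lem:regular}
For regular data, $\zeta(\CPP^n)=\zeta(\Gam^n)$.
\end{lemma}
\begin{proof}
Write a feasible solution of COP$(\CPP^n)$ as a sum of matrices in $\Gam^n$. Every homogeneous constraint function is nonnegative on $\Gam^n$, so it vanishes on every summand. Summands with $X_{11}=0$ contribute nonnegatively to the objective. The others add up to a convex combination of feasible solutions of COP$(\Gam^n)$.
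\end{proof}

\section{Constructing gaps from odd cycles and octahedra}

The first matrix below is of Hoffman--Pereira type \cite{HP}. For $m=5$ its graph is the fan on five nodes, a known obstruction to SPN decompositions \cite{SM}.

\begin{theorem}\label{thm:obstruction}
Suppose that the pattern is not admissible. Then there is a conforming copositive matrix $Q^0$ such that, with $I=\emptyset$, the data are regular and
\[
\zeta(\DNN^n)<0\le\zeta(\CPP^n)=\zeta(\Gam^n).
\]
\end{theorem}
\begin{proof}
A cycle or an octahedron of $H$ lies in one block of $G$, so all pairs of its nodes belong to $E$. On these nodes we construct a conforming copositive matrix $Q^0$ and a DNN matrix $X$, which has a positive diagonal and vanishes on $E_c$, such that $\ip{Q^0}{X}<0$.

Suppose that an odd cycle of length $m\ge5$ violates (A1), so that its chords in $E_-$ cross pairwise. Mark a node if its two neighbors on the cycle are joined by an edge of $E_-$. The chords belonging to two marked nodes cross only if these nodes are consecutive. Hence all marked nodes are ends of one edge of the cycle. Number the cycle $v_1,\ldots,v_m$ so that this edge is $v_mv_1$. Then $v_iv_{i+2}\notin E_-$ for $1\le i\le m-2$. Writing $i$ for $v_i$, define
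\begin{align*}
x^TQ^0x&=\sum_{i=1}^mx_i^2-2\sum_{i=1}^{m-1}x_ix_{i+1}+2\sum_{i=1}^{m-2}x_ix_{i+2},\\
X&=\sum_{i=1}^{m-1}(e_i+e_{i+1})(e_i+e_{i+1})^T-\frac1{m-1}(e_1-e_m)(e_1-e_m)^T.
\end{align*}
The matrix $Q^0$ conforms. On a support containing no pair $\{i,i+2\}$, its form is a sum of terms $x_i^2$ and $(x_i-x_{i+1})^2$. So it is copositive by Lemma~\ref{lem:cop}(iii). Since $m$ is odd,
\[
e_1-e_m=\sum_{i=1}^{m-1}(-1)^{i-1}(e_i+e_{i+1}),
\]
and $X$ is positive semidefinite by the Cauchy--Schwarz inequality. It is nonnegative, and its off-diagonal support is the cycle. Finally, $\ip{Q^0}{X}=-2/(m-1)$.

Suppose next that an octahedron violates (A2). Name its axes $v_1v_4$, $v_2v_5$ and $v_3v_6$. Let $Q^0$ and $X$ be the circulant matrices with first rows
\[
\bigl(1,\,-1/\sqrt2,\,0,\,1,\,0,\,-1/\sqrt2\bigr)\qquad\mbox{and}\qquad(4,3,1,0,1,3).
\]
The only positive off-diagonal entries of $Q^0$ are on the axes, so it conforms. A support containing no axis has at most three nodes. There $Q^0$ is the identity minus $1/\sqrt2$ times the adjacency matrix of a subgraph of the three-node path, which is positive semidefinite. Thus $Q^0$ is copositive by Lemma~\ref{lem:cop}(iii). The matrix $X$ vanishes on the axes and has the eigenvalues $12,6,6,0,0,0$. Also, $\ip{Q^0}{X}=6(4-3\sqrt2)<0$.

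In both cases, extend the matrices by zeros to $N$ and return to the original numbering. If $X_{11}>0$, scale $X$ so that $X_{11}=1$. Otherwise add $e_1e_1^T$, which does not change the objective value. This gives $\zeta(\DNN^n)<0$. The data are regular, because $e_1e_1^T$ is feasible and $Q^0$ is copositive. Copositivity and Lemma~\ref{lem:regular} give the remaining assertions.
\end{proof}

\section{Exploiting admissible patterns}

In Sections 4.1--4.3, $H$ is an arbitrary graph on a node set $V$, and $M$ is a set of its edges. The pair $(H,M)$ is \emph{admissible} if (A1) and (A2) hold with $M$ in place of $E_-$. This property passes to induced subgraphs. An \emph{$M$-clique} is a possibly empty set of nodes all of whose pairs lie in $M$. Two disjoint sets are \emph{$M$-complete} to each other if all pairs between them lie in $M$.

\subsection{Test matrices and minorants}

A matrix $A\in\Sym^V$ is a \emph{test matrix} if $A_{ij}\le0$ for all $ij\in M$ and $A_D$ is strictly copositive for every clique $D$ of $H$. A \emph{minorant} of $A$ is a matrix $P\in\Sym^V_+$ with
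\[
P_{ii}=A_{ii}\quad(i\in V),\qquad P_{ij}\le A_{ij}\quad(ij\mbox{ an edge of }H).
\]
It is \emph{tight} on an edge $ij$ if $P_{ij}=A_{ij}$. Minorants will serve as dual certificates, and tightness will allow us to glue them.

\begin{lemma}\label{lem:basic}
\mbox{}
\begin{description}
\item[(i)] If $H$ is bipartite, a book, or a complete graph on at most four nodes, then every test matrix has a minorant.
\item[(ii)] If $H$ is complete and $V\setminus\{w\}$ is an $M$-clique, then every test matrix has a minorant that is tight on all edges within $V\setminus\{w\}$.
\end{description}
\end{lemma}
\begin{proof}
(i) Copositivity gives $A_{ij}\ge-\sqrt{A_{ii}A_{jj}}$ on every edge. If $H$ is bipartite, take $P=zz^T$, where $z_i=\sqrt{A_{ii}}$ on one side and $z_i=-\sqrt{A_{ii}}$ on the other. For a complete graph, use Lemma~\ref{lem:cop}(i) and move the diagonal of the nonnegative summand to the other summand.

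For a book with common edge $uv$, replace $A_{uv}$ by $\min\{A_{uv},\sqrt{A_{uu}A_{vv}}\}$. Every triangle remains strictly copositive by Lemma~\ref{lem:cop}(iii), and $A_{\{u,v\}}$ is now positive semidefinite. Apply Lemma~\ref{lem:cop}(iv) to each triangle, and glue the results along $\{u,v\}$.

(ii) Apply Lemma~\ref{lem:cop}(ii) and (iv).
\end{proof}

\begin{lemma}\label{lem:schur}
Let $K$ be an $M$-clique that is $M$-complete to $U=V\setminus K$, and let $S$ be a set of edges of $H[U]$. Suppose that every test matrix on $U$ has a minorant that is tight on $S$. Then every test matrix on $V$ has a minorant that is tight on $S$ and on all edges meeting $K$.
\end{lemma}
\begin{proof}
We may assume $K\ne\emptyset$. Let $F\le0$ be the $K\times U$ submatrix of a test matrix $A$. By Lemma~\ref{lem:cop}(ii), $A_K$ is positive definite and $A_K^{-1}\ge0$. Hence
\[
A'=A_U-F^TA_K^{-1}F\le A_U.
\]
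Let $y\ge0$ be nonzero and supported on a clique of $H[U]$. Then $x=(-A_K^{-1}Fy,\,y)$ is nonnegative and supported on a clique of $H$, so $y^TA'y=x^TAx>0$. Thus $A'$ is a test matrix on $U$. If $P'$ is a minorant of $A'$ that is tight on $S$, then
\[
P=\begin{pmatrix}A_K&F\\F^T&F^TA_K^{-1}F+P'\end{pmatrix}
\]
has the required properties.
\end{proof}

A \emph{weak hole} is a cycle of $H$ of length at least four with no chord in $M$. It may have other chords. Every induced cycle of length at least four is a weak hole.

\begin{lemma}\label{lem:nohole}
If there is no weak hole, then every test matrix has a minorant that is tight on $M$.
\end{lemma}
\begin{proof}
We use induction on $|V|$. Suppose first that $H$ is complete. Two disjoint edges outside $M$ would be the two chords of a weak hole of length four. So the edges outside $M$ intersect pairwise. If there are none, take $P=A$ by Lemma~\ref{lem:cop}(ii). Otherwise they form a triangle or a star. Let $U$ be the set of nodes they cover. Apply Lemma~\ref{lem:schur}, using Lemma~\ref{lem:basic}(i) for a triangle and Lemma~\ref{lem:basic}(ii) for a star.

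Now let $a,b$ be nonadjacent, and let $T$ be an inclusion-minimal set of other nodes separating them. Let $V_a$ and $V_b$ be their components in $H-T$. Every node of $T$ has a neighbor in both. For distinct $u,v\in T$, take a shortest $u$--$v$ path with nonempty interior in $V_a$, and one with nonempty interior in $V_b$. They form a cycle of length at least four whose only possible chord is $uv$. Hence $uv\in M$, and $T$ is an $M$-clique. The minorants given by induction on $V_a\cup T$ and on $V\setminus V_a$ both equal $A_T$ on $T$, so they can be glued.
\end{proof}

\subsection{Decomposition around a weak hole}

For a weak hole $C$, let $K(C)$ be the set of nodes outside $C$ that are $M$-complete to $C$.

\begin{lemma}\label{lem:hole}
Let $(H,M)$ be admissible, and let $C$ be a weak hole.
\begin{description}
\item[(i)] The length of $C$ is even.
\item[(ii)] A node adjacent to both ends of an edge of $C$ lies on $C$ or in $K(C)$.
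\item[(iii)] If a weak hole $C'$ shares an edge with $C$, then $K(C')=K(C)$.
\item[(iv)] $K(C)$ is an $M$-clique.
\end{description}
\end{lemma}
\begin{proof}
Assertion (i) is immediate from (A1). Write $C=c_1\cdots c_k$.

(ii) Let $x\notin C$ be adjacent to $c_k$ and $c_1$. It suffices to prove $xc_2\in M$, since this step can then be repeated all the way around $C$. Suppose that $xc_2\notin M$. The odd cycle $xc_1\cdots c_k$ has a chord in $M$ other than $c_1c_k$. So there is a least $j$ with $3\le j\le k-1$ and $xc_j\in M$. The cycle $xc_1\cdots c_j$ is a weak hole, and hence $j$ is odd. Now $xc_kc_1\cdots c_j$ is a cycle of odd length $j+2\ge5$. Its only possible chords in $M$ are $xc_1$ and $c_kc_j$, which cross. This contradicts (A1).

(iii) Let $uv$ be an edge of $C$. No node $x$ of $C$ has both $xu\in M$ and $xv\in M$, since one of these edges would be a chord. By (ii), $K(C)=\{x:xu,xv\in M\}$, and this set depends only on $uv$.

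(iv) Suppose that $x,y\in K(C)$ are distinct and $xy\notin M$. If $k=4$, the octahedron with axes $xy$, $c_1c_3$, $c_2c_4$ violates (A2). If $k\ge6$, then $xc_1yc_4$ is a weak hole, and $c_2$ is adjacent to $x$ and $c_1$. By (ii), $c_2c_4\in M$, contrary to the definition of $C$.
\end{proof}

\begin{lemma}\label{lem:structure}
Let $(H,M)$ be admissible and have a weak hole. Choose a weak hole $C$, taking one of length four with a chord if possible. Let $K=K(C)$, and let $U$ be the block of $H-K$ that contains $C$. Then
\begin{description}
\item[(i)] $K$ is an $M$-clique and is $M$-complete to $U$;
\item[(ii)] $H[U]$ is bipartite, a book, or the complete graph on four nodes;
\item[(iii)] every edge of $M$ within $U$ is an edge of a weak hole.
\end{description}
\end{lemma}
\begin{proof}
The set $K$ is an $M$-clique by Lemma~\ref{lem:hole}(iv). Call a weak hole $C'$ a \emph{$K$-hole} if $K(C')=K$.

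\medskip\noindent
\emph{Case 1: $C=uavb$ has the chord $uv$.} Let $W$ be the set of common neighbors of $u$ and $v$ outside $K$, so that $a,b\in W$. Suppose that $uxvy$ is a $K$-hole and $z\in W\setminus\{x,y\}$. Since $z$ is adjacent to $u$, Lemma~\ref{lem:hole}(ii) shows that it is adjacent to neither $x$ nor $y$. By Lemma~\ref{lem:hole}(iii), $uxvz$ and $uyvz$ are then $K$-holes. Starting from $C$, we conclude that
\begin{equation}\label{eq:W}
uxvy\mbox{ is a $K$-hole for all distinct }x,y\in W,\mbox{ and $W$ is stable if }|W|\ge3.
\end{equation}

We claim that $U=W\cup\{u,v\}$. The latter set induces a $2$-connected graph containing $C$, so it lies in $U$. By Lemma~\ref{lem:closure}, it suffices to show that an induced cycle $D$ of $H[U]$ with an edge $e$ within $W\cup\{u,v\}$ stays in that set. There are three possibilities.
\begin{itemize}
\item The edge $e$ is $ux$ or $vx$ with $x\in W$. Then it lies on a $K$-hole $uxvy$. If $D$ is a triangle, its third node lies on this weak hole by Lemma~\ref{lem:hole}(ii). If $D$ were longer, it would be a $K$-hole by Lemma~\ref{lem:hole}(iii). The remaining node of the triangle $uvx$ would lie neither on the induced cycle $D$ nor in $K$, contrary to Lemma~\ref{lem:hole}(ii).
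\item The edge $e$ is $uv$. If $D$ is a triangle, its third node is in $W$. If $D$ were longer, then $a$ and $b$ would lie outside $D$, and hence in $K(D)$. Lemma~\ref{lem:hole}(iv) would give $ab\in M$, although $C$ is a weak hole.
\item The edge $e$ lies within $W$. By \eqref{eq:W}, $W=\{a,b\}$ and $e=ab$. Apply \eqref{eq:W} with the two chords of $C$ exchanged. Since $u$ and $v$ are adjacent, they are the only common neighbors of $a$ and $b$ outside $K$. The preceding argument now applies to $ab$.
\end{itemize}
This proves the claim. So $H[U]$ is a book or the complete graph on four nodes. By \eqref{eq:W}, all its nodes lie on $K$-holes, and so do all its edges except possibly $uv$ and $ab$. Neither of these two pairs is in $M$. Thus (i)--(iii) hold.

\medskip\noindent
\emph{Case 2: no weak hole of length four has a chord.} We first show that no node $x$ of a weak hole $C'$ is adjacent to both ends of an edge $uv$ of $C'$. For length four, this is the case assumption. Let $C'$ have length $k\ge6$, and suppose that such an $x$ exists. As $k$ is even, $x$ is at even distance along $C'$ from one of $u,v$, say $u$. The chord $xu$ splits $C'$ into two odd cycles of total length $k+2\ge8$. The longer one is an odd weak hole, which is impossible.

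By Lemma~\ref{lem:hole}(ii), an edge of a $K$-hole therefore lies in no triangle of $H-K$. Every induced cycle of $H[U]$ through such an edge has length at least four, and is a $K$-hole by Lemma~\ref{lem:hole}(iii). Lemma~\ref{lem:closure} shows that every edge of $H[U]$ lies on a $K$-hole. This gives (i) and (iii), and shows that $H[U]$ has no triangle. It has no longer induced odd cycle either, so it is bipartite.
\end{proof}

\subsection{Recursive construction of minorants}

\begin{theorem}\label{thm:minorant}
Let $(H,M)$ be admissible. Every test matrix $A$ has a minorant that is tight on each edge of $M$ that is not an edge of a weak hole.
\end{theorem}
\begin{proof}
We use induction on $|V|$. If there is no weak hole, apply Lemma~\ref{lem:nohole}. Otherwise take $K$ and $U$ from Lemma~\ref{lem:structure}. Lemmas~\ref{lem:basic}(i) and~\ref{lem:schur} give a minorant $P^0$ of $A_{U\cup K}$ that is tight on all edges meeting $K$.

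Since $U$ is a block of $H-K$, we can partition $V\setminus K$ into sets $V_v$ $(v\in U)$ such that $V_v\cap U=\{v\}$ and every edge between different parts lies within $U$. Components of $H-K$ that do not meet $U$ are assigned to arbitrary parts. Each \emph{piece} $V_v\cup K$ is smaller than $V$, so induction gives a minorant $P^v$ on it.

We claim that
\begin{equation}\label{eq:interface}
\mbox{no edge within $K\cup\{v\}$ is an edge of a weak hole of $H[V_v\cup K]$.}
\end{equation}
Suppose that $C'$ is a weak hole of $H[V_v\cup K]$ with such an edge. Let $u$ be a neighbor of $v$ in $U$. Then $u$ lies outside the piece, and its neighbors in the piece are exactly the nodes of $K\cup\{v\}$. By Lemma~\ref{lem:hole}(ii), $u$ is adjacent to all of $C'$. Hence $C'$ lies in the $M$-clique $K\cup\{v\}$ and has a chord in $M$. This contradiction proves \eqref{eq:interface}.

It follows that $P^v$ and $P^0$ both agree with $A$ on $K\cup\{v\}$. Glue the matrices $P^v$ to $P^0$ one at a time. At each step the overlap is exactly $K\cup\{v\}$. Every edge of $H$ lies within $U\cup K$ or within a piece, so the result is a minorant of $A$.

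Finally, let $e\in M$ be an edge of no weak hole. By Lemma~\ref{lem:structure}(iii), $e$ is not within $U$. So it lies in a piece, where the minorant is tight on $e$ by induction.
\end{proof}

\subsection{Equivalence of the QOP and its relaxations}

We return to a pattern on a block-clique graph $G(N,E)$, with compatibility graph $H$ and $M=E_-$.

\begin{theorem}\label{thm:main}
The following statements are equivalent.
\begin{description}
\item[(i)] The pattern is admissible.
\item[(ii)] For every maximal clique $V$ of $G$, every test matrix for $H[V]$ has a minorant.
\item[(iii)] For every $X\in\DNN^n$ that vanishes on $E_c$, there is $Y\in\CPP^n$ that equals $X$ on the diagonal and on $E_*\cup E_c$, and satisfies $Y_{ij}\ge X_{ij}$ on $E_-$.
\item[(iv)] $\zeta(\DNN^n)=\zeta(\CPP^n)$ for all conforming data.
\item[(v)] $\zeta(\DNN^n)=\zeta(\Gam^n)$ for all regular conforming data.
\end{description}
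\end{theorem}
\begin{proof}
Theorem~\ref{thm:minorant} shows that (i) implies (ii).

Assume (ii), and let $X$ be as in (iii). Fix a maximal clique $V$ of $G$. Let $\mathcal C$ be the convex cone of all matrices $Y-Z$, where $Y\in\CPP^V$ vanishes on $E_c$ and $Z\in\NN^V$ is supported on $E_-$. This cone is closed, because $Y$ has the same diagonal as $Y-Z$ and so stays bounded when $Y-Z$ does.

Suppose that $X_V\notin\mathcal C$. Then some $A\in\Sym^V$ has a nonnegative inner product with all of $\mathcal C$, while $\ip{A}{X_V}<0$. The first property shows that $A$ is nonpositive on $E_-$ and copositive on every clique of $H[V]$. After adding a small positive multiple of the identity, $A$ is a test matrix with $\ip{A}{X_V}<0$. Let $P$ be a minorant. Every nonadjacent pair of $H[V]$ lies in $E_c$, where $X$ vanishes. Since $X_V$ is doubly nonnegative,
\[
\ip{A}{X_V}\ge\ip{P}{X_V}\ge0,
\]
a contradiction. So each maximal clique has a completely positive matrix with the properties in (iii). Distinct maximal cliques share at most one node, where these matrices agree with $X$. Lemma~\ref{lem:completion}(ii) gives (iii).

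If $X$ is feasible for COP$(\DNN^n)$, the matrix $Y$ in (iii) satisfies $\ip{Q}{Y}\le\ip{Q}{X}$ for every conforming $Q$. It is therefore feasible for COP$(\CPP^n)$ with no larger objective value. So (iii) implies (iv). Lemma~\ref{lem:regular} shows that (iv) implies (v), and Theorem~\ref{thm:obstruction} shows that (v) implies (i).
\end{proof}

The criterion simplifies when one kind of edge is absent. A \emph{Gallai graph}, also called an i-triangulated graph, is a graph in which every odd cycle of length at least five has two noncrossing chords.

\begin{corollary}\label{cor:special}
The statements of Theorem~\ref{thm:main} hold
\begin{description}
\item[(i)] for $E_*=\emptyset$, if and only if $H$ is a Gallai graph with no induced $K_{2,2,2}$;
\item[(ii)] for $E_-=\emptyset$, if and only if $H$ has no odd cycle of length at least five;
\item[(iii)] for $E_c=\emptyset$, if and only if, in each maximal clique of $G$, the free edges form a star or cover at most four nodes.
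\end{description}
\end{corollary}
\begin{proof}
Parts (i) and (ii) restate admissibility; for (ii), note that an octahedron contains a cycle of length five. In (iii), sufficiency follows from Lemmas~\ref{lem:basic} and~\ref{lem:schur}, with $U$ the set of covered nodes. If the condition fails, a clique contains two disjoint free edges and a free edge at a fifth node. These three edges are either disjoint, which violates (A2), or can be named $v_1v_3$, $v_3v_5$, $v_2v_4$. In the latter case, the other two chords of the cycle $v_1\cdots v_5$ cross, which violates (A1).
\end{proof}

\subsection{An algorithm for testing admissibility}

\begin{corollary}
Admissibility of a pattern can be decided in time polynomial in $n$.
\end{corollary}
\begin{proof}
A weak hole through a given edge $uv$ can be found as follows. For each neighbor $w\ne u$ of $v$ with $uw\notin M$, delete the edge $uw$ if present, the node $v$, and all nodes $x\notin\{u,w\}$ with $vx\in M$. A shortest remaining $w$--$u$ path forms a weak hole with $v$. Conversely, a weak hole through $uv$ supplies such a path for some $w$.

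Now process each maximal clique of $G$ recursively. Accept a node set if it contains no weak hole. Otherwise choose $C$, $K$ and $U$ as in Lemma~\ref{lem:structure}, and form the pieces as in Theorem~\ref{thm:minorant}. Check the three conclusions of Lemma~\ref{lem:structure} and property \eqref{eq:interface}. Reject if a check fails, and otherwise process the pieces.

An admissible pattern passes every check. Conversely, the construction in Theorem~\ref{thm:minorant} needs only the checked properties, so acceptance implies Theorem~\ref{thm:main}(ii). The recursion has depth at most $n$, and each set has at most $n$ pieces. At a given depth, a pair of nodes outside $M$ lies in at most one piece, since the overlaps are $M$-cliques. Hence at most $n^2$ pieces at that depth contain a weak hole.
\end{proof}

\section{Examples of QOPs}

In this section $G$ is complete, so its only maximal clique can be arbitrarily large.

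\subsection{QOPs with linear and complementarity constraints}

Fix $w\ge1$, and impose $x_ix_j=0$ for all $i,j\ge2$ with $|i-j|>w$. Thus the positive variables other than $x_1$ must fit in a window of $w+1$ consecutive positions. Let all other pairs be nonpositive. The graph $H$ is chordal, so there is no weak hole. By Lemma~\ref{lem:nohole} and Theorem~\ref{thm:main}, the DNN relaxation is exact for all regular conforming data.

For an example with all three kinds of edges, partition $N$ into $\{1\}$ and nonempty sets $S$, $T$, $Z$. Consider
\[
\inf\left\{x^TQ^0x:
\begin{array}{l}
x\ge0,\quad \sum_{i\in S}x_i=\sum_{j\in T}x_j=x_1=1,\\[2pt]
x_ix_j=0\quad(i\ne j,\mbox{ both in $S$ or both in $T$})
\end{array}\right\}.
\]
The variables in $S\cup T$ are binary, and those in $Z$ are continuous. Let the pairs between $S$ and $T$ be free, and let all pairs meeting $K=\{1\}\cup Z$ be nonpositive. The squares of the two homogeneous linear equations conform. The data are regular if $Q^0$ conforms and $Q^0_Z$ is positive semidefinite. Since $H-K$ is bipartite, Lemmas~\ref{lem:basic} and~\ref{lem:schur} and Theorem~\ref{thm:main} show that the DNN relaxation is then exact. With three groups of at least two variables in place of $S$ and $T$, and no complementarity between groups, the pattern violates (A2).

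\subsection{QOPs with large gaps}

Let $H$ be a graph on $V$, and let $B\in\NN^V$. Define
\[
\mu(\KK)=\max\{\ip{B}{X}:X\in\KK,\ \operatorname{tr}X=1,\ X_{ij}=0\ (i\ne j\mbox{ nonadjacent in }H)\}.
\]
This is a problem of our form with $E_*=\emptyset$, objective matrix $-B$, and an extra node for the constant variable. By the Perron--Frobenius theorem,
\[
\mu(\Gam^V)=\mu(\CPP^V)=\max\{\lambda_{\max}(B_D):D\mbox{ a clique of }H\}.
\]
The \emph{worst-case ratio} of a class of graphs is the supremum of $\mu(\DNN^V)/\mu(\Gam^V)$ over all $H$ in the class and all $B\in\NN^V$ with $\mu(\Gam^V)>0$.

If $B$ has rank one, the QOP is a maximum weight clique problem, and the relaxation is exact for perfect graphs \cite{GLS}. For general $B$ it is far from exact. We need the following graphs, obtained by the deletion method of Erd\H{o}s \cite{Erdos}. In this subsection $I$ denotes an identity matrix.

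\begin{lemma}\label{lem:random}
Let $r\ge2$ and $g\ge4$ be integers, and let $0<\varepsilon<1$. There are $t>0$ and an $r$-partite graph with adjacency matrix $B$ and no cycle of length at most $g$, such that $tI+B$ is positive semidefinite and the average degree is at least $(r-1-\varepsilon)t$.
\end{lemma}
\begin{proof}
Take $r$ classes of size $k$, put $d=k^{1/(g+1)}$, and let $k\to\infty$. Join each pair from different classes independently with probability $d/k$. Let $R$ be the adjacency matrix. The eigenvalues of $\mathrm{E}R$ are $(r-1)d$, $-d$ and $0$.

We use the matrix Bernstein inequality \cite{Tropp}. It states that independent symmetric random matrices $Z_e$ of order $\nu$, with mean zero and spectral norm at most one, satisfy
\[
\Pr\Bigl(\Bigl\|\sum_eZ_e\Bigr\|\ge\tau\Bigr)\le2\nu\exp\Bigl(-\frac{\tau^2/2}{\sigma^2+\tau/3}\Bigr),
\qquad\sigma^2=\Bigl\|\sum_e\mathrm{E}Z_e^2\Bigr\|.
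\]
Splitting $R-\mathrm{E}R$ by pairs, we have $\nu=rk$ and $\sigma^2\le rd$. Hence $\|R-\mathrm{E}R\|\le d^{2/3}$ with probability tending to one. The expected number of cycles of length at most $g$ is $O(d^g)=o(k)$. By Markov's inequality, there is an outcome that satisfies the norm bound and has $o(k)$ such cycles.

Delete a set $Z$ of $o(k)$ nodes meeting all these cycles, and let $B$ be the remaining submatrix. With $t=d+d^{2/3}$, the matrix $tI+B$ is positive semidefinite. The entries of $R$ sum to at least $((r-1)d-d^{2/3})rk$. The deletion reduces this sum by at most $2\|R\|\sqrt{|Z|rk}=o(dk)$. So the average degree is at least $(r-1-o(1))t$.
\end{proof}

\begin{theorem}\label{thm:gap}
Let $r\ge2$.
\begin{description}
\item[(i)] The worst-case ratio of the complete $r$-partite graphs is exactly $\sqrt{r-1}$.
\item[(ii)] The worst-case ratio of the perfect graphs with clique number at most $r$ lies between $(r-1)/2$ and $r-1$.
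\end{description}
\end{theorem}
\begin{proof}
\emph{Upper bounds.} In both cases, partition $V$ into stable sets $V_1,\ldots,V_r$, using the given classes in (i). We may set $B_{ij}=0$ for nonadjacent $i\ne j$. Let $\lambda>\mu(\Gam^V)$, so that $\lambda I-B$ is positive definite on every clique. Put $d_i=\lambda-B_{ii}>0$ and
\[
m_{is}=\max_{j\in V_s}\frac{B_{ij}}{\sqrt{d_id_j}}\qquad(i\notin V_s),
\]
with $m_{is}=0$ if $i\in V_s$ or $V_s=\emptyset$. Let $X$ be feasible for $\mu(\DNN^V)$. For $s<t$, define $z_i=\sqrt{d_im_{it}}$ on $V_s$, $z_j=-\sqrt{d_jm_{js}}$ on $V_t$, and $z=0$ elsewhere. Then $|z_iz_j|\ge B_{ij}$ for $i\in V_s$ and $j\in V_t$. Since $X\ge0$ is diagonal on each class, the inequality $z^TXz\ge0$ gives
\[
2\sum_{i\in V_s,\,j\in V_t}B_{ij}X_{ij}\le\sum_{i\in V_s}d_im_{it}X_{ii}+\sum_{j\in V_t}d_jm_{js}X_{jj}.
\]
Suppose that $\rho\ge1$ and $\sum_sm_{is}\le\rho$ for all $i$. Summing over $s<t$ yields
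\[
\ip{B}{X}\le\sum_i(B_{ii}+\rho d_i)X_{ii}\le\rho\lambda.
\]
Cliques of size two give $m_{is}\le1$, so $\rho=r-1$ works in (ii).

In (i), fix $i$, and choose a node $j_s$ attaining $m_{is}$ in each class not containing $i$. These nodes form a clique with $i$. Let $x$ be supported on this clique, with $x_i=1/\sqrt{d_i}$ and $x_{j_s}=m_{is}/\sqrt{d_{j_s}}$. Then
\[
0\le x^T(\lambda I-B)x\le1-\sum_sm_{is}^2.
\]
By the Cauchy--Schwarz inequality, $\rho=\sqrt{r-1}$ works. In both cases, let $\lambda$ decrease to $\mu(\Gam^V)$.

\medskip\noindent
\emph{Lower bounds.} Let $T$ be the graph of Lemma~\ref{lem:random} with $g=\max\{r,4\}$, and let $V$ be its node set. For every graph $H$ on $V$ containing $T$, the matrix $X=(tI+B)/(t|V|)$ is feasible for the DNN problem. Hence $\mu(\DNN^V)\ge r-1-\varepsilon$.

For (i), let $H$ be complete $r$-partite on the classes of $T$. A clique $D$ has at most $r$ nodes. Since $T[D]$ has no cycle of length three or four, its paths of length two from a node end at distinct nonneighbors of that node. Every row sum of $(B_D)^2$ is therefore at most $r-1$. Thus $\mu(\Gam^V)\le\sqrt{r-1}$.

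For (ii), orient every edge of $T$ toward the class with the larger index. Join two nodes in $H$ if a directed path leads from one to the other. Then $H$ is a comparability graph, so it is perfect, and its clique number is at most $r$. A clique $D$ is a chain. An edge of $T$ between nonconsecutive members of this chain would close a cycle of length at most $r$. Hence $T[D]$ is a subgraph of a path, and $\mu(\Gam^V)\le2$. In both cases, let $\varepsilon\to0$.
\end{proof}

\section{Concluding remarks}

For block-clique patterns of nonpositive, free and complementarity edges, Theorem~\ref{thm:main} identifies all obstructions to DNN exactness: odd cycles without two noncrossing nonpositive chords, and octahedra without a nonpositive axis. Theorem~\ref{thm:gap} shows that the second obstruction alone can cause an unbounded ratio, since complete multipartite graphs are Gallai graphs. The recursion of \cite[Section 4]{KKT} changes only diagonal entries of the objective, so it leaves the pattern of each subproblem unchanged.

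The necessity statement concerns all data with a given pattern. An individual problem with an inadmissible pattern may still be exact, for example because it is convex. A pattern also does not record that an entry is nonnegative, or that it is zero inside a clique. For an arbitrary sparsity graph, one may pass to a block-clique extension and declare the added edges nonpositive. Admissibility of that extension is sufficient for $\zeta(\DNN^n)=\zeta(\CPP^n)$, but we do not claim that it is necessary.

\end{document}
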